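\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal{E}}

\title{Repeated Model Building Can Be Exponentially Slower than Backtracking on Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The globalization strategy of \"Oztoprak and Birbil replaces a rejected trial step with a model step, which has a new direction and a smaller length. We study its worst case on convex functions with $L$-Lipschitz gradients when the first trial step is $-\alpha\nabla f$. For any fixed values of the Armijo and shrinking parameters and all sufficiently large $\alpha L$, the worst-case error after $N$ iterations is, up to constant factors, $LR^2N^{-\Theta(1/\sqrt{\alpha L})}$, where $R$ is the initial distance to a minimizer. Hence the strategy can need $\exp(\Omega(\sqrt{\alpha L}))$ iterations for an accuracy that backtracking reaches in a number of iterations polynomial in $\alpha L$. Our examples have $O(\log(\alpha LN))$ variables. We also locate the onset of this behavior. Allowing one model step before reverting to backtracking preserves the $O(1/N)$ rate. For large $\alpha L$, allowing two already gives a slowdown exponential in $(\alpha L)^{1/6}$, and in Hilbert space the iterates can tend to infinity although a minimizer exists.
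\end{abstract}

\section{Introduction.}

A globalization strategy tells a minimization algorithm what to do when a trial step gives too little decrease. Backtracking shortens the step. \"Oztoprak and Birbil \cite{OB} instead use the gradient at the rejected point to build a model, whose minimizer is a shorter step in a new direction. We call this a \emph{model step}. They repeat it until the Armijo condition holds, prove that limit points are stationary, and report that the changes of direction often save function evaluations.

We ask how far this guarantee can be strengthened for the problem
\[
\min_{x\in\RR^n} f(x),
\]
where $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer at distance $R$ from the initial point. The first trial step is $-\alpha\nabla f$, as in the parallel implementation in \cite{OB}, and we write $\Lambda=\alpha L$. A globalization strategy matters most when $\Lambda$ is large. For every fixed $\Lambda$, backtracking has bounded iterates and an error of $O(LR^2/N)$ after $N$ iterations, with constants independent of the dimension. One might expect a strategy that uses more information to keep these properties.

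We show that it loses both. For all sufficiently large $\Lambda$, its worst-case error over all dimensions lies between
\[
c\,LR^2N^{-C/\sqrt\Lambda}\qquad\text{and}\qquad C\,LR^2N^{-c/\sqrt\Lambda},
\]
where $c,C>0$ depend only on the two parameters of the strategy. In particular, no positive exponent is valid for all $\Lambda$. We also cap the number of model steps per iteration, and show that one is the largest cap that preserves the $O(1/N)$ rate for all $\Lambda$.

The lower bounds rest on explicit orbits that are periodic up to a translation. Along them, the algorithm never makes net progress in a certain direction, although every gradient it evaluates says that this direction is downhill. By chaining such orbits, we carry the iterates far from the minimizer while the objective value hardly changes.

The closest later work is by Birbil, Martin, Onay and \"Oztoprak \cite{SMB}. Their stochastic method takes a single model step, because further steps brought little benefit in experiments. They bound the spectrum of the scaling matrix and prove stationarity rates for a variant with independent samples. Our results give a worst-case reason, in the deterministic setting, for stopping after one step. Convergence of the iterates of backtracking on convex functions is due to Burachik et al.\ \cite{BGIS}. Bolte and Pauwels \cite{BP} construct a smooth convex function in the plane on which the iterates of exact line search do not converge.

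Steps that deviate from the gradient are also studied as relatively inexact gradient steps. Vernimmen and Glineur \cite{VG} bound the gradient norm for such steps, and Vasin and Gasnikov \cite{VaG} give lower bounds for strongly convex problems. Berahas, Cao and Scheinberg \cite{BCS} compare convex analyses with and without a bound on the level set. In the relative error model an adversary chooses the deviation. Here all gradients are exact and the algorithm computes its own directions. The difficulty is to make it choose bad ones indefinitely, with one convex function accounting for all rejected points. We know of no earlier lower bound that separates the strategy from backtracking.

Section \ref{sec:strategy} describes the strategy and gives the upper bounds, which adapt standard arguments. Section \ref{sec:lower} contains our main contribution, the lower bounds of Theorem \ref{thm:lower}. Section \ref{sec:conc} discusses their scope.

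\section{The Strategy and Its Guarantees.}\label{sec:strategy}

Fix $\rho,\eta\in(0,1)$. At an iterate $x$ with gradient $g\ne0$, a trial step $s$ is accepted if
\begin{equation}\label{eq:armijo}
f(x+s)-f(x)\le\rho\,g\tr s.
\end{equation}
Otherwise, with $y=\nabla f(x+s)-g$, the model step of \cite[Section 2.2]{OB} is
\begin{equation}\label{eq:model}
s^+=-\|s\|^2(2\sigma I+sy\tr+ys\tr)^{-1}g,\qquad
2\sigma=\|s\|\big(\|y\|+\eta^{-1}\|g\|\big)-y\tr s.
\end{equation}
Algorithm \ref{alg} allows $T$ model steps per iteration and then reverts to backtracking. Thus $T=\infty$ is the strategy of \cite{OB}, and $T=0$ is Armijo backtracking. If the algorithm stops, we continue its sequence as a constant.

\begin{algorithm}[ht]
\KwIn{$x_0$; $\alpha>0$; $\rho,\eta\in(0,1)$; $T\in\{0,1,\dots,\infty\}$; $k=0$}
\While{$g_k=\nabla f(x_k)\ne0$}{
$t=0$; $s^0=-\alpha g_k$\;
\While{$s^t$ violates \eqref{eq:armijo}}{
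\eIf{$t<T$}{compute $s^{t+1}$ from $s^t$ by \eqref{eq:model}\;}{$s^{t+1}=-\eta^{t+1-T}\alpha g_k$\;}
$t=t+1$\;}
$x_{k+1}=x_k+s^t$; $k=k+1$\;}
\caption{The strategy with at most $T$ model steps per iteration}\label{alg}
\end{algorithm}

We measure the worst case by
\[
\Err_T(N,\Lambda)=\sup\frac{f(x_N)-f(x^*)}{L\|x_0-x^*\|^2}.
\]
The supremum is over all dimensions, all $\alpha,L$ with $\alpha L=\Lambda$, all convex $f$ with an $L$-Lipschitz gradient and a minimizer $x^*$, and all $x_0\ne x^*$.

\subsection{Geometry of a Model Step.}

Put $d=-g/\|g\|$, $u=s/\|s\|$ and $Y=\eta y/\|g\|$. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:normal}
s^+=\eta\|s\|\,Q^{-1}d,\qquad
Q=Q(u,Y)=(1+\|Y\|-u\tr Y)I+uY\tr+Yu\tr.
\end{equation}
This rule commutes with linear isometries and with a common positive scaling of $g,s,y$. The spectrum of $Q$ was computed in \cite{OB}. We also need its eigenvectors, which show that a large $Y$ makes the step nearly a projection.

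\begin{lemma}\label{lem:spec}
Let $Y=rv$ with $r\ge0$ and $\|v\|=1$. Then $Q$ multiplies $u-v$ by $1$, multiplies $u+v$ by $1+2r$, and multiplies vectors orthogonal to both by $1+r\|u-v\|^2/2$. In particular, if $r>0$, $u\ne v$ and $\hat n=(u-v)/\|u-v\|$, then
\[
\|Q^{-1}d-(d\tr\hat n)\hat n\|\le\frac{2}{r\|u-v\|^2}.
\]
\end{lemma}

The rule can also be inverted in closed form. This will let us close our orbits exactly.

\begin{lemma}\label{lem:steer}
Given a vector $p$, put $q=d-p$ and $b=u\tr p$. Suppose that $b\ne0$, $p\tr q>0$, and $q$ is not parallel to $u$. Then $Q(u,Y)^{-1}d=p$ for
\begin{equation}\label{eq:steer}
Y=\lambda\Big(u-\frac{2b}{\|p\|^2}p\Big)+\frac qb-\frac{p\tr q}{2b^2}u,
\qquad
\lambda=\frac{\|p\|^2}{2b^2}\cdot\frac{\|q\|^2-(u\tr q)^2}{p\tr q}.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix \ref{app}. We shall apply the second with $p\to0$, $|b|\asymp\|p\|$, $p\tr q\asymp\|p\|^2$, and $|u\tr d|$ bounded away from $1$. Here $\asymp$ means that the ratio stays between two positive constants. In this regime,
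\begin{equation}\label{eq:reflect}
\lambda\asymp\|p\|^{-2},\qquad
Y/\lambda=u-2\frac{u\tr p}{\|p\|^2}\,p+O(\|p\|).
\end{equation}

\subsection{Upper Bounds.}

We first record what an accepted step achieves.

\begin{lemma}\label{lem:accept}
If $\Lambda\ge1$, then each inner loop ends after $O(1+\log\Lambda)$ trials, and the accepted step satisfies
\[
-g\tr s\ge\frac{\eta(1-\rho)}{5L}\|g\|^2,\qquad
\|s\|^2\le\alpha(-g\tr s),\qquad
\|s\|\|g\|\le\sqrt{3\Lambda}\,(-g\tr s).
\]
\end{lemma}

\begin{proof}
Each trial step has the form $s^t=-H_tg$, where $H_t^{-1}$ is symmetric with spectrum in $[1/h_t,1/h_t+2L]$. For a multiple of the gradient, take $H_t=h_tI$. For a model step, take $h_t=\eta\|s^{t-1}\|/\|g\|\le\eta h_{t-1}$ and apply Lemma \ref{lem:spec} with $r\le Lh_t$. Hence $h_t\le\alpha$ and
\begin{equation}\label{eq:H}
\|s^t\|^2\le h_t(-g\tr s^t),\qquad \|g\|^2\le(1/h_t+2L)(-g\tr s^t).
\end{equation}
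This gives the last two inequalities. Since $f(x+s)\le f(x)+g\tr s+L\|s\|^2/2$, it also shows that a step with $h_t\le2(1-\rho)/L$ is accepted, which bounds the number of trials.

Now let $s^t$ be accepted. If $t=0$, then $h_t\ge1/L$. If $s^t$ is a model step, its predecessor was rejected and $h_t\ge\eta/(1/h_{t-1}+2L)$. If it is a backtracking step, then $-(h_t/\eta)g$ was rejected. In each case $1/h_t\le3L/(\eta(1-\rho))$, and \eqref{eq:H} gives the first inequality.
\end{proof}

The first bound below compares step lengths with decreases in $f$, as in arguments of \L ojasiewicz type \cite{AMA}. The second uses the quasi-Fej\'er argument of \cite{BGIS}.

\begin{theorem}\label{thm:upper}
Let $\Lambda\ge1$, $N\ge1$ and $c_0=\rho(1-\rho)\eta/5$. Then
\[
\Err_T(N,\Lambda)\le c_0^{-1}N^{-\rho/(5\sqrt\Lambda)}\quad\text{for all }T,
\qquad
\Err_T(N,\Lambda)\le\frac{3\Lambda^2}{\rho c_0N}\quad\text{for }T\le1.
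\]
\end{theorem}

\begin{proof}
Write $D_k=\|x_k-x^*\|$, $R=D_0$ and $w_k=(f(x_k)-f(x^*))/(LR^2)\le1/2$. We may assume $w_N>0$. Convexity gives $\|g_k\|\ge LR^2w_k/D_k$. With $\mu=\sqrt{3\Lambda}/\rho$, Lemma \ref{lem:accept} and \eqref{eq:armijo} then give
\begin{equation}\label{eq:rec}
w_k-w_{k+1}\ge c_0w_k^2R^2/D_k^2,\qquad
D_{k+1}\le D_k\big(1+\mu(1-w_{k+1}/w_k)\big).
\end{equation}
The last factor is at most $(w_k/w_{k+1})^\mu$, so $D_k\le Rw_k^{-\mu}$ and $w_k-w_{k+1}\ge c_0w_k^{2+2\mu}$. By convexity of $w\mapsto w^{-1-2\mu}$, the quantity $w_k^{-1-2\mu}$ grows by at least $c_0$ per iteration. The first bound follows because $1+2\mu\le5\sqrt\Lambda/\rho$.

Let $T\le1$. For the first model step we have $u=d$, and Lemma \ref{lem:spec} gives
\[
s^1=-\beta\big[(1+r)g+\eta y\big]=-\beta\big[(1+r-\eta)g+\eta g^0\big],
\qquad \beta=\frac{\eta\alpha}{1+2r},
\]
where $g^0=\nabla f(x+s^0)$. Since $\eta\|y\|=r\|g\|$, we have $-g\tr s^1\ge\beta\|g\|^2$. By convexity, $g\tr(x-x^*)\ge0$ and
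\[
(g^0)\tr(x-x^*)\ge-(g^0)\tr s^0\ge-y\tr s^0\ge-L\alpha^2\|g\|^2.
\]
Thus $s\tr(x-x^*)\le\alpha\Lambda(-g\tr s)$ for $s=s^1$. This also holds when $s$ is a negative multiple of $g$. Consequently,
\[
D_{k+1}^2\le D_k^2+\alpha(1+2\Lambda)\big(f(x_k)-f(x_{k+1})\big)/\rho.
\]
Summing gives $D_k^2\le3\Lambda^2R^2/\rho$. By \eqref{eq:rec}, $1/w_k$ grows by at least $\rho c_0/(3\Lambda^2)$ per iteration.
\end{proof}

\section{Lower Bounds.}\label{sec:lower}

The proof for $T=1$ works because the first model step is a nonnegative combination of negative gradients. Later model steps need not have this property. We now exploit this, taking $\alpha=1$ throughout.

Our objective functions are smoothed maxima of affine functions. We use the following form of the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}. A proof is included in Appendix \ref{app}.

\begin{lemma}\label{lem:interp}
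Let $\mathcal P$ be a nonempty family of affine functions on a Hilbert space, with bounded gradients and with values at $0$ bounded above. For each $L>0$ there is a convex $f$ with an $L$-Lipschitz gradient such that $f(x)=P(x)$ and $\nabla f(x)=\nabla P$ whenever $x$ and $P\in\mathcal P$ satisfy
\begin{equation}\label{eq:interp}
P(x)-P'(x)\ge\frac{\|\nabla P-\nabla P'\|^2}{2L}\qquad\text{for all }P'\in\mathcal P.
\end{equation}
\end{lemma}

\subsection{Tracks.}

Our building block is an orbit whose iterates lie on one affine function, the floor, and whose rejected points lie on steep affine functions, the walls. All of these functions decrease substantially in a direction $-\xi$. The orbit nevertheless travels in an orthogonal direction $\tau$, where the slope is only $-\eps$.

\begin{definition}
Let $M\ge2$, $L_0>0$, $0<a\le\eps<1$ and $\delta=a\eps$. A \emph{track of depth $m$} consists of orthonormal vectors $\tau,\xi\in\RR^5$, finitely many affine functions called \emph{pieces}, and points $z_i,z_i^t\in\RR^5$ for $i\ge0$ and $0\le t<m$. One piece, the \emph{floor} $A_0$, is linear with unit gradient and is assigned to every $z_i$. The other pieces are \emph{walls}, and one of them is assigned to each $z_i^t$. Writing
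\[
\psi_A(z)=(\xi\tr\nabla A)\,\tau\tr z+\eps\,\xi\tr z,
\]
we require the following for all $i$ and $t$.
\begin{itemize}
\item[(T1)] We have $z_i^0=z_i-\nabla A_0$. The $m$ model steps computed at $z_i$ from the gradients of the assigned pieces lead to $z_i^1,\dots,z_i^{m-1},z_{i+1}$.
\item[(T2)] We have $z_0=0$ and $z_{i+2}=z_i+2a\tau$. The projection of $z_1-a\tau$ on $\operatorname{span}\{\tau,\xi\}$ has length at most $\eps^2$. Also, $\psi_{A_0}(z_1)\ge a/M$ and $A_0(z_i)-A_0(z_{i+1})\ge\delta/M$.
\item[(T3)] Every piece satisfies $\tau\tr\nabla A=-\eps$, $\|\nabla A\|\ge1$ and $\xi\tr\nabla A\ge\|\nabla A\|/M$.
\item[(T4)] Every wall satisfies $\|\nabla A\|\le M/\delta$ and $A(z_i)\le A_0(z_i)-1/(M\delta)$. The wall assigned to $z_i^t$ satisfies $A(z_i^t)\ge A_0(z_i)+1/(M\delta)$.
\item[(T5)] If $A$ is assigned to $z$, then $A(z)-B(z)\ge\|\nabla A-\nabla B\|^2/(2L_0)$ for every piece $B$.
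\end{itemize}
\end{definition}

In both constructions below, $e_1,\dots,e_5$ is the standard basis, omitted trailing coordinates are zero, $\tau=e_4$, and $A_0(z)=-d\tr z$. Each wall is $A_0+W/\eta$ for an affine $W$ with $\nabla W\perp e_4$, so $\nabla W$ is the vector $Y$ in \eqref{eq:normal}. We refer to a wall by its $W$. Limits are taken as $\eps\to0$ with all other constants fixed.

\subsection{A Track with Four Model Steps.}

The next track has the value of $L_0$ needed to match Theorem \ref{thm:upper}. Two model steps turn the trial direction uphill in $\xi$. The third magnifies its $\tau$-component from order $\eps$ to order one. The fourth removes its $\xi$-component.

\begin{lemma}\label{lem:four}
For all sufficiently small $\eps$ there is a track of depth $4$ with $\delta\asymp\eps^2$ and $L_0=O(\eps^{-2})$. The constant $M$, the implied constants and the threshold on $\eps$ depend only on $\eta$.
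\end{lemma}

\begin{proof}
Let $\lambda_0,\lambda_1>0$ be constants to be chosen later. Put
\begin{gather*}
\bar s^0=\tfrac1{25}(7,24),\qquad d=s^0=\sqrt{1-\eps^2}\,\bar s^0+\eps e_4,\qquad
\xi=\tfrac1{\sqrt{14}}(2,-1,3),\qquad \nu=\tfrac{25}{36}\eps,\\
v^0=v^2=e_1,\qquad v^1=\tfrac15(3,4),\qquad v^3=\tfrac1{\sqrt7}(0,2,1,0,-\sqrt2),\\
Y^0=\lambda_0\eps^{-2}v^0,\qquad Y^1=\lambda_1\eps^{-2}v^1,\qquad
Y^2=2\nu^{-2}(1,\nu,\nu,0,-\nu).
\end{gather*}
Let $s^{t+1}$ be the model step obtained from $s^t$ and $Y^t$. Write $u^t=s^t/\|s^t\|$ and $\bar s^t=\lim s^t$.

\emph{The first three steps.} Two applications of the estimate in Lemma \ref{lem:spec} give
\begin{align*}
u^1&=(-\tfrac35,\tfrac45,0,\tfrac56\eps,0)+O(\eps^2),&
\bar s^1&=\tfrac{3\eta}{25}(-3,4),\\
u^2&=(1,0,0,-\nu,0)+O(\eps^2),&
\bar s^2&=\tfrac{21\eta^2}{125}e_1.
\end{align*}
Moreover, $e_5\tr s^2=0$ exactly, because $d,Y^0,Y^1$ are orthogonal to $e_5$. Next,
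\[
Y^2/\|Y^2\|-u^2=2\nu\bar n+O(\eps^2),\qquad \bar n=\tfrac12(0,1,1,1,-1).
\]
The three eigenvalues in Lemma \ref{lem:spec} therefore tend to $1$, $\infty$ and $5$. The first two eigenspaces tend to the lines spanned by $\bar n$ and $e_1$. Hence
\[
Q(u^2,Y^2)^{-1}d\ \to\ \tfrac{12}{25}\bar n+\tfrac15\big(\tfrac{24}{25}e_2-\tfrac{12}{25}\bar n\big)
=\tfrac{24}{125}(0,2,1,1,-1),
\]
and $\bar s^3$ is $21\eta^3/125$ times this vector.

\emph{The fourth step.} Apply Lemma \ref{lem:steer} to $u=u^3$ and $p=\frac\eps2(e_4+\zeta e_5)$, where $0\le\zeta\le1/2$. We have
\[
p\tr q=\frac{\eps^2(1-\zeta^2)}4,\qquad
\frac{u\tr p}{\eps}\to\frac{1-\zeta}{2\sqrt7},\qquad
u\tr d\to\frac{48}{25\sqrt7}<1.
\]
Uniformly in $\zeta$, the number $\eps^2\lambda$ tends to a positive continuous function of $\zeta$, and by \eqref{eq:reflect},
\[
\sqrt7\,Y/\lambda\ \to\ (0,2,1,1,-1)-\frac{2(1-\zeta)}{1+\zeta^2}(0,0,0,1,\zeta).
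\]
The fourth coordinate of this limit changes sign on $[0,1/2]$ and vanishes only at $\sqrt2-1$. By the intermediate value theorem, we can choose $\zeta=\zeta(\eps)\to\sqrt2-1$ so that $e_4\tr Y=0$ exactly. Call this vector $Y^3$. Then
\[
s^4=a(e_4+\zeta e_5),\qquad a=\eta\|s^3\|\eps/2\asymp\eps.
\]
We now have $\eps^2Y^t\to\lambda_tv^t$ for $t=0,\dots,3$. The constants $\lambda_2,\lambda_3>0$ and the points $\bar s^t$ do not depend on $\lambda_0,\lambda_1$.

\emph{The walls.} Let $G(z)=z-2(e_5\tr z)e_5+s^4$, so that $G^2(z)=z+2a\tau$. Define
\[
W_t(z)=(Y^t)\tr(z-\tfrac45s^t),\qquad W_t'=W_t\circ G,\qquad
z_i=G^i(0),\qquad z_i^t=G^i(s^t).
\]
Assign $W_t$ to $z_i^t$ for even $i$, and $W_t'$ for odd $i$. Composition with $G$ lowers $A_0$ by $\delta$ and exchanges $W_t$ with $W_t'$. Thus (T1) holds, and (T4) and (T5) need only be checked for $i=0$. Note that $W_t'=W_t$ for $t=0,1$.

The inner products of $\sqrt{14}\,\xi$ with $-\bar s^0,v^0,v^1,v^2,v^3$ are $\frac25,2,\frac25,2,\frac1{\sqrt7}$, and $\xi\perp e_5$. This gives (T3) for large $M$. It also gives (T2), since $z_1-a\tau$ is parallel to $e_5$.

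The functions $\eps^2W_t$ tend to $\bar W_t(z)=\lambda_t(v^t)\tr(z-\frac45\bar s^t)$. The limits $\bar W_t'$ equal $\bar W_t$ for $t\le2$, while $\bar W_3'$ is $\bar W_3$ with the sign of the fifth variable reversed. The inner products that we need are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
&\bar s^0&\bar s^1&\bar s^2&\bar s^3\\ \hline
v^0&\frac7{25}&-\frac{9\eta}{25}&\frac{3\eta^2}5\cdot\frac7{25}&0\\
v^1&&\frac{21\eta}{125}&\frac{3\eta}5\cdot\frac{21\eta}{125}&\frac{192\eta^2}{625}\cdot\frac{21\eta}{125}\\
v^2&&&>0&0\\
v^3&&&0&>0
\end{array}
\]
So $\bar W_t$ is positive at $\bar s^t$, and negative at $0$ and at $\bar s^{t'}$ for $t'>t$. Both $\bar W_3$ and $\bar W_3'$ are negative at $0$ and at $\bar s^2$. Also $\bar W_3(\bar s^3)>\bar W_3'(\bar s^3)$, since $v^3$ and $\bar s^3$ both have negative fifth coordinates. Choose $\lambda_1$ so that $\bar W_1$ exceeds $\bar W_2,\bar W_3,\bar W_3'$ at $\bar s^1$. Then choose $\lambda_0$ so that $\bar W_0$ exceeds all the others at $\bar s^0$.

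Now (T4) holds for large $M$. At each point, the assigned piece exceeds every other piece by $\Omega(\eps^{-2})$, except for the pair $W_2,W_2'$ at $s^2$. All gradients are $O(\eps^{-2})$, so these gaps satisfy (T5) with $L_0=O(\eps^{-2})$. For the remaining pair,
\[
W_2(s^2)-W_2'(s^2)=\frac{2a\zeta}{\nu}\asymp1,\qquad
\|\nabla W_2-\nabla W_2'\|^2=\frac{16}{\nu^2},
\]
so $L_0=O(\eps^{-2})$ suffices here as well.
\end{proof}

\subsection{A Track with Two Model Steps.}

Two model steps are enough if we accept a larger $L_0$. The iterates now move back and forth, and the drift comes from a small mismatch between the two moves.

\begin{lemma}\label{lem:two}
For all sufficiently small $\eps$ there is a track of depth $2$ with $\delta\asymp\eps^4$ and $L_0=O(\eps^{-6})$. The constant $M$, the implied constants and the threshold on $\eps$ depend only on $\eta$.
\end{lemma}

\begin{proof}
A subscript $i\in\{0,1\}$ denotes the parity of the iteration. Let $\lambda_*>0$ be a constant to be chosen later, and put
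\begin{gather*}
d=(\sqrt{1-\eps^2-\eps^4},-\eps^2,0,\eps),\qquad
\xi=-\tfrac1{\sqrt5}(1,2),\qquad h=\eta^2\eps^2/50,\\
Y_0^0=\lambda_*\eps^{-4}(1,-8,4),\qquad Y_1^0=3\lambda_*\eps^{-4}(7,-4,-4).
\end{gather*}

\emph{The steps.} Let $s_i^1$ be the model step obtained from $s^0=d$ and $Y_i^0$. By Lemma \ref{lem:spec}, its direction $u_i$ and its limit $\bar s_i^1$ are
\begin{align*}
u_0&=\tfrac13(2,2,-1)+\tfrac34\eps e_4+O(\eps^2),& \bar s_0^1&=\tfrac{2\eta}9(2,2,-1),\\
u_1&=\tfrac13(1,2,2)+\tfrac32\eps e_4+O(\eps^2),& \bar s_1^1&=\tfrac\eta9(1,2,2).
\end{align*}
Set $\bar\zeta_0=9/16$ and $\bar\zeta_1=9/8$. For $|\zeta_i-\bar\zeta_i|\le1/16$, we aim at the second model steps
\[
s_0^2=-h(e_2+\zeta_0\eps e_4),\qquad s_1^2=h(e_2+\zeta_1\eps e_4).
\]
They satisfy $d\tr s_i^2=h\eps^2|\zeta_i-1|$. Apply Lemma \ref{lem:steer} to $u=u_i$ and $p=s_i^2/(\eta\|s_i^1\|)$. The ratio $\|p\|/\eps^2$ tends to $3/100$ for $i=0$ and to $3/50$ for $i=1$, whereas $|\zeta_i-1|\ge1/16>3/50$. Hence $p\tr q\asymp\eps^4$. Also $|u\tr p|/\|p\|\to2/3$, and $u\tr d$ tends to $2/3$ or $1/3$. So \eqref{eq:reflect} applies uniformly and gives
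\[
e_4\tr Y/\lambda=\tfrac43(\bar\zeta_i-\zeta_i)\eps+O(\eps^2).
\]
By the intermediate value theorem, this vanishes for some $\zeta_i=\bar\zeta_i+O(\eps)$. Call the resulting vectors $Y_i^1$. For positive constants $\lambda_0,\lambda_1$ independent of $\lambda_*$,
\[
\eps^4Y_0^1\to\lambda_0(2,-2,-1),\qquad \eps^4Y_1^1\to\lambda_1(1,-2,2).
\]

Let $z_0=0$, $z_1=s_0^2$, $z_i^0=z_i+d$ and $z_i^1=z_i+s_i^1$. Since $s_0^2+s_1^2=2a\tau$ with $a=h\eps(\zeta_1-\zeta_0)/2\asymp\eps^3$, we extend these points by translations through $2a\tau$. The vectors $-e_1$, $(1,-8,4)$, $(7,-4,-4)$, $(2,-2,-1)$ and $(1,-2,2)$ have positive inner products with $\xi$, so walls with gradients $\nabla W=Y_i^t$ satisfy (T1) and (T3). Property (T2) follows from $d\tr s_i^2\asymp\delta$, $\|z_1-a\tau\|=h(1+o(1))$ and
\[
\psi_{A_0}(z_1)=\frac{h\eps}{\sqrt5}\Big(2-\frac9{16}+o(1)\Big)\asymp a.
\]

\emph{The walls.} Assign to $z_i^t$ and its translates the wall $W_i^t$, where
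\[
W_i^0(z)=(Y_i^0)\tr(z-d-\tfrac12z_1)+\tfrac12\lambda_*\eps^{-4},\qquad
W_i^1(z)=(Y_i^1)\tr(z-\tfrac12s_i^1).
\]
Let $\bar W_i^t=\lim\eps^4W_i^t$. Substitution shows that $\bar W_i^1$ is positive at $\bar s_i^1$ and negative at $0$ and $\bar s_{1-i}^1$. The functions
\[
\bar W_0^0(z)=\lambda_*\big[(1,-8,4)\tr z-\tfrac12\big],\qquad
\bar W_1^0(z)=\lambda_*\big[3(7,-4,-4)\tr z-\tfrac{41}2\big]
\]
are negative at $0$, $\bar s_0^1$ and $\bar s_1^1$. Both equal $\lambda_*/2$ at $e_1=\lim z_i^0$. Choose $\lambda_*$ so that this value exceeds $\bar W_0^1(e_1)$ and $\bar W_1^1(e_1)$.

Then (T4) holds. All gaps between distinct pieces in (T5) are $\Omega(\eps^{-4})$, except for
\[
W_i^0(z_i^0)-W_{1-i}^0(z_i^0)=2h\lambda_*\eps^{-4}\asymp\eps^{-2}.
\]
As all gradients are $O(\eps^{-4})$, property (T5) holds with $L_0=O(\eps^{-6})$.
\end{proof}

\subsection{Chaining the Tracks.}

The maximum of the pieces of a track is unbounded below. To obtain a function with a minimizer, we join scaled copies of the track. Each copy travels along a new coordinate, as in the classical oracle lower bounds \cite{NY}. Eventually each copy multiplies the distance from the minimizer by a constant, while it reduces the error by a fraction of only $O(\eps)$.

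\begin{lemma}\label{lem:chain}
Suppose that a track of depth $m$ has $\eps\le1/(128M^3)$. Let $T\ge m$, $\alpha=1$ and
\[
L\ge\max\Big\{L_0,\ \frac{4M^3}{(1-\rho)\delta}\Big\}.
\]
For every $N\ge1$ there are a convex $f$ of $4\lceil\log_2(N/\eps)\rceil+2$ variables, with an $L$-Lipschitz gradient and $\min f=f(0)=0$, and a point $x_0$, such that Algorithm \ref{alg} gives
\[
\|x_0\|=136M\eps^2,\qquad f(x_N)\ge\eps^2(2N/\eps)^{-128M^3\eps}.
\]
On $\ell^2$, one such pair $f,x_0$ works for all $N$, and $\|x_k\|\to\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: The construction.} Put
\[
K=4M^2,\qquad \gamma_j=K^{1-j},\qquad \theta=\frac{1-\rho}{2M},\qquad
\omega=1-16MK\eps\ge\tfrac12.
\]
Take orthonormal vectors $E_0,E_1,\dots$ in $\ell^2$ and linear isometries $U_j:\RR^5\to\ell^2$, $j\ge1$, with
\[
U_j\tau=E_j,\qquad U_j\xi=(E_{j-1}-E_{j+1})/\sqrt2.
\]
We choose them so that the spaces $U_j(\{\tau,\xi\}^\perp)$ are orthogonal to one another and to all the $E_l$. Then $U_l\tr U_j=0$ for $|l-j|>2$, and by (T3), every piece $B$ satisfies
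\begin{equation}\label{eq:adjacent}
\nabla B\tr U_{j\pm1}\tr U_jz=\pm\psi_B(z)/\sqrt2.
\end{equation}

Start from $\phi_1=17\eps^2$, $\ell_0=8M\phi_1$ and $x_0=X_1=\ell_0E_0$. Given $\phi_j>0$, let $N_j$ be the least odd integer with $N_ja\gamma_j^2\ge8MK\phi_j$, and put
\[
\ell_j=N_ja\gamma_j,\qquad X_{j+1}=X_j+\gamma_jU_jz_{N_j},\qquad
\phi_{j+1}=\phi_j+\gamma_j^2\big(A_0(z_{N_j})+\theta\delta\big).
\]
Each step of the track lowers $A_0$ by an amount between $\delta/M$ and $2\delta$. Since $N_ja\gamma_j^2\le8MK\phi_j+2a\gamma_j^2$, we get $\phi_j>\phi_{j+1}\ge\omega\phi_j-4\eps^2\gamma_j^2$. As $\sum_{j\ge1}4\gamma_j^2\omega^{-j}\le16$, induction gives the first inequality in
\begin{equation}\label{eq:phi}
\phi_j\ge\eps^2\omega^{j-1}\ge\eps^2\gamma_j,\qquad
\gamma_{j+1}\ell_j\ge8M\phi_j,\qquad \gamma_j\ell_{j-1}\ge8M\phi_j.
\end{equation}
The others follow from the definitions. In particular, the construction never stops.

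The iterates and rejected points of \emph{phase $j$} are the images of $z_i$ and $z_i^t$, $0\le i<N_j$, under $z\mapsto X_j+\gamma_jU_jz$. Its pieces are
\[
A^{(j)}(x)=\phi_j+\gamma_j^2A\big(U_j\tr(x-X_j)/\gamma_j\big),
\]
assigned as in the track. Let $\mathcal P$ consist of these pieces and the zero function, which is assigned to the origin. We verify \eqref{eq:interp} for every point and its assigned piece. Within one phase this is (T5).

For the other pairs, define a margin $\Gamma(P)$. It is $\theta\delta\gamma_j^2$ for the floor of phase $j$, $\gamma_j^2/(2M\delta)$ for a wall of phase $j$, and $0$ for the zero function. Our choice of $L$ gives $\|\nabla P\|^2\le L\Gamma(P)/2$. It is therefore enough to show
\begin{equation}\label{eq:margin}
P(x)-P'(x)\ge\max\{\Gamma(P),\Gamma(P')\}.
\end{equation}

\emph{Step 2: Iterates and the origin.} Let $\hat x=X_j+\gamma_jU_jz_i$ be an iterate of phase $j$. By (T2), its assigned value satisfies
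\begin{equation}\label{eq:fhat}
\hat f=\phi_j+\gamma_j^2A_0(z_i)\ge\phi_{j+1}+\theta\delta\gamma_j^2.
\end{equation}
Together with (T4), this gives \eqref{eq:margin} for $P'=0$ at all points of the phase.

Let $\chi_B=1/(M\delta)$ if $B$ is a wall, and $\chi_B=0$ if $B$ is the floor. By (T4),
\begin{equation}\label{eq:ends}
B^{(l)}(X_l)\le\phi_l-\chi_B\gamma_l^2,\qquad
B^{(l)}(X_{l+1})\le\phi_{l+1}-(\theta\delta+\chi_B)\gamma_l^2.
\end{equation}
We claim that for $l\ne j$,
\begin{equation}\label{eq:claim}
\hat f-B^{(l)}(\hat x)\ge\theta\delta\max\{\gamma_j,\gamma_l\}^2+\tfrac34\chi_B\gamma_l^2.
\end{equation}
This implies \eqref{eq:margin} at $\hat x$. In proving it, we use that $z_{i'}-z_i-(i'-i)a\tau$ always has a projection of length at most $\eps^2$ on $\operatorname{span}\{\tau,\xi\}$. Its other components do not affect the pieces of other phases.

Suppose $l\ge j+2$. Among the phases preceding $l$, only $l-1$ and $l-2$ are seen by $U_l\tr$. Hence $U_l\tr(\hat x-X_l)$ is within $2\eps^2$ of $-\ell_{l-1}\xi/\sqrt2$. By (T3) and \eqref{eq:phi},
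\[
B^{(l)}(\hat x)-B^{(l)}(X_l)\le-\gamma_l\|\nabla B\|\Big(\frac{\ell_{l-1}}{2M}-2\eps^2\Big)\le-2\phi_l.
\]
Since $\phi_l\ge\theta\delta\gamma_l^2$, we obtain from \eqref{eq:ends} that
\begin{equation}\label{eq:far}
B^{(l)}(\hat x)\le-(\theta\delta+\chi_B)\gamma_l^2.
\end{equation}
With \eqref{eq:fhat}, this proves \eqref{eq:claim}. The same calculation applies with the origin in place of $\hat x$, for every $l\ge1$. It proves \eqref{eq:margin} at the origin.

Suppose $l\le j-2$. Then $U_l\tr(\hat x-X_{l+1})$ is within $2\eps^2\gamma_{l+1}$ of $-\ell_{l+1}\xi/\sqrt2$. As before, (T3) and \eqref{eq:phi} give $B^{(l)}(\hat x)-B^{(l)}(X_{l+1})\le-2\phi_{l+1}$. So \eqref{eq:far} and \eqref{eq:claim} hold again.

For the adjacent phases, \eqref{eq:adjacent} gives
\begin{align*}
B^{(j+1)}(\hat x)&=B^{(j+1)}(X_{j+1})-\gamma_j\gamma_{j+1}\,\psi_B(z_{N_j}-z_i)/\sqrt2,\\
B^{(j-1)}(\hat x)&=B^{(j-1)}(X_j)-\gamma_j\gamma_{j-1}\,\psi_B(z_i)/\sqrt2.
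\end{align*}
Because $N_j$ is odd, $z_{N_j}-z_i$ is a nonnegative multiple of $\tau$, possibly plus $z_1$. For the floor, (T2) and (T3) thus give
\[
\psi_B(z_{N_j}-z_i)\ge0,\qquad \psi_B(z_i)\ge ia/M.
\]
For a wall, these inequalities hold up to an error of $\eps^2\|\nabla B\|\le M\eps^2/\delta$. After multiplication by $\gamma_j\gamma_l\le K\gamma_l^2$, this error is at most $\chi_B\gamma_l^2/4$. Now \eqref{eq:claim} follows for $l=j+1$ from \eqref{eq:fhat} and \eqref{eq:ends}. For $l=j-1$, it follows from \eqref{eq:ends} and
\[
\phi_j-\hat f\le2ia\eps\gamma_j^2\le\frac{ia\gamma_j\gamma_{j-1}}{\sqrt2M}.
\]

\emph{Step 3: Rejected points.} Let $x$ be a rejected point belonging to $\hat x$, with assigned wall $P$. Model steps shorten the trial step, so $x-\hat x$ has length at most $\gamma_j$. It lies in the range of $U_j$. By (T4), $P(x)\ge\hat f+\gamma_j^2/(M\delta)$. If $B$ is a wall and $l\ne j$, then \eqref{eq:claim} gives
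\[
P(x)-B^{(l)}(x)\ge\frac1\delta\Big(\frac{\gamma_j^2}M+\frac{3\gamma_l^2}{4M}-M\gamma_j\gamma_l\Big)
\ge\frac{\max\{\gamma_j,\gamma_l\}^2}{2M\delta},
\]
because $\gamma_j\gamma_l\le\max\{\gamma_j,\gamma_l\}^2/K$. If $B$ is the floor, then $B^{(l)}(x)-B^{(l)}(\hat x)$ vanishes for $|l-j|>2$. Otherwise it is at most $K^2\gamma_j^2\le\gamma_j^2/(2M\delta)$. Hence
\[
P(x)-B^{(l)}(x)\ge\frac{\gamma_j^2}{2M\delta}+\theta\delta\gamma_l^2.
\]
This completes the proof of \eqref{eq:margin}.

\emph{Step 4: The run.} The members of $\mathcal P$ have bounded gradients and are nonpositive at the origin. Let $f$ be given by Lemma \ref{lem:interp}. Then $f(0)=0$ and $\nabla f(0)=0$. By (T1), the algorithm generates the prescribed trial points at each prescribed iterate. The first $m$ are rejected, since they increase $f$.

The next step $s$ lowers $f$ by $-g\tr s\ge\gamma_j^2\delta/M$, except at the end of a phase, where the decrease is smaller by $\theta\delta\gamma_j^2$. In both cases the decrease is at least $\frac{1+\rho}2(-g\tr s)$, and the step is accepted. So the algorithm runs through the phases in order.

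By \eqref{eq:phi}, $N_j\ge8MK\eps(\omega K^2)^{j-1}>\eps2^j$. For $J=\lceil\log_2(N/\eps)\rceil$, the iterate $x_N$ therefore belongs to one of the first $J$ phases. Using $1-x\ge4^{-x}$ on $[0,1/2]$, we obtain
\[
f(x_N)\ge\phi_{J+1}\ge\eps^2\omega^J\ge\eps^2(2N/\eps)^{-128M^3\eps}.
\]
If we apply Lemma \ref{lem:interp} only to the zero function and the first $J$ phases, we get the same first $N$ iterations in dimension $4J+2$. Finally, in the infinite construction, an iterate of phase $j$ has $E_{j-1}$-coordinate at least
\[
\ell_{j-1}-3\eps^2\ge8M\eps^2(\omega K)^{j-1}-3\eps^2,
\]
which tends to infinity with $j$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:lower}
For all $\rho,\eta\in(0,1)$ there are constants $c,C,\Lambda_0>0$ such that the following hold for all $\Lambda\ge\Lambda_0$ and $N\ge1$.
\begin{itemize}
\item[(i)] If $4\le T\le\infty$, then $\Err_T(N,\Lambda)\ge c\,N^{-C/\sqrt\Lambda}$.
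\item[(ii)] If $T\in\{2,3\}$, then $\Err_T(N,\Lambda)\ge c\,\Lambda^{-2/3}N^{-C/\Lambda^{1/6}}$.
\item[(iii)] If $2\le T\le\infty$ and $\alpha=1$, there are a convex function on $\ell^2$, with a $\Lambda$-Lipschitz gradient and a minimizer, and an initial point for which $\|x_k\|\to\infty$.
\end{itemize}
The examples for (i) and (ii) have at most $C\log(\Lambda N)$ variables.
\end{theorem}

\begin{proof}
Take $\alpha=1$ and $L=\Lambda$. For (i), use Lemma \ref{lem:four} with $\eps=(C_1/\Lambda)^{1/2}$. For (ii), use Lemma \ref{lem:two} with $\eps=(C_1/\Lambda)^{1/6}$. If $C_1=C_1(\rho,\eta)$ is large enough, then $L$ meets the requirement of Lemma \ref{lem:chain}. Choose $\Lambda_0$ so large that $\eps$ is small enough for these lemmas and $(2/\eps)^{-128M^3\eps}\ge1/2$. Then
\[
\frac{f(x_N)}{L\|x_0\|^2}\ge\frac{N^{-128M^3\eps}}{2(136M)^2\Lambda\eps^2},
\]
which gives (i) and (ii). The dimension bound and (iii) are also given by Lemma \ref{lem:chain}.
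\end{proof}

For the original strategy, Theorems \ref{thm:upper} and \ref{thm:lower} determine the exponent of $N$ up to a factor depending only on $\rho$ and $\eta$. They also give an exponential separation. In the worst case, the strategy needs at least $2^{\sqrt\Lambda/C}$ iterations to reach the error $cLR^2/2$. With $T\le1$, this takes $O(\Lambda^2)$ iterations of $O(\log\Lambda)$ evaluations each. Likewise, reaching the error $c\Lambda^{-2/3}LR^2/2$ can take $2^{\Lambda^{1/6}/C}$ iterations with $T=2$, and takes $O(\Lambda^{8/3})$ iterations with $T\le1$.

\section{Conclusion and Future Research.}\label{sec:conc}

The convergence theorem of \cite{OB} cannot be strengthened to the dimension-free guarantees that backtracking has on smooth convex functions. No fixed choice of $\rho$ and $\eta$ repairs this. The loss is not caused by long inner loops, since every iteration in our examples ends after three or five trials. It is caused by the directions of the accepted steps. Reverting to backtracking after the first model step restores the $O(1/N)$ rate, and reverting any later does not.

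These are worst-case statements. We have not optimized the constants, and our proof gives a very large $\Lambda_0$. The lower bounds also use a gradient first trial step and a dimension that grows logarithmically with $\Lambda N$. They do not conflict with the favorable experiments in \cite{OB}.

Several questions remain. For $T=2$ and $T=3$, our bounds place the exponent between orders $\Lambda^{-1/2}$ and $\Lambda^{-1/6}$, and we do not know its true order. We have not determined the smallest $\Lambda$ at which the $1/N$ rate fails. Finally, it would be useful to know whether similar orbits exist when the first trial step is an L-BFGS step.

\appendix
\section{Omitted Proofs.}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:spec}]
We have $(uv\tr+vu\tr)(u\pm v)=(u\tr v\pm1)(u\pm v)$ and $1-u\tr v=\|u-v\|^2/2$. This gives the eigenvalues. On $\hat n^\perp$ they are all at least $r\|u-v\|^2/2$, which gives the estimate.
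\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:steer}]
Put
\[
\kappa=\frac{\|q\|^2-(u\tr q)^2}{p\tr q}>0,\qquad \beta=\frac{p\tr q-\kappa\|p\|^2}{2b}.
\]
Then \eqref{eq:steer} says that $bY=q-\kappa p-\beta u$. Taking inner products with $p$ and $u$ gives $Y\tr p=\beta$ and $b(\kappa+u\tr Y)=u\tr q-\beta$. Using $\kappa\|p\|^2+2\beta b=p\tr q$, we also find
\[
b^2\|Y\|^2=\|q\|^2-\kappa\,p\tr q-2\beta\,u\tr q+\beta^2=(u\tr q-\beta)^2.
\]
Hence $\|Y\|=|\kappa+u\tr Y|$. The equality $\|Y\|=-\kappa-u\tr Y$ would force $\kappa\le0$, so $\|Y\|-u\tr Y=\kappa$. Therefore
\[
Qp=(1+\kappa)p+\beta u+bY=p+q=d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
The function $F=\sup_{P\in\mathcal P}\big(P+\|\nabla P\|^2/(2L)\big)$ is finite, convex and Lipschitz. Let
\[
f(x)=\min_z\Big\{F(z)+\frac L2\|x-z\|^2\Big\}
\]
be its Moreau envelope. This function is convex and has the $L$-Lipschitz gradient $L(x-z)$, where $z$ is the minimizer \cite{Mo}. Condition \eqref{eq:interp} says exactly that $P$ attains the supremum defining $F$ at $z=x-\nabla P/L$. Then $L(x-z)=\nabla P\in\partial F(z)$, so this $z$ is the minimizer. Substitution gives $f(x)=P(x)$ and $\nabla f(x)=\nabla P$.
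\end{proof}

\end{document}
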